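# On the Value of a Matrix Game as a Difference of Two Convex Functions, and the Size of Its Representations

Claude

*Autonomous unpublished manuscript*

The value of an $m\times n$ matrix game is studied as a positively homogeneous function of the payoff matrix. We represent it explicitly as a difference of two support functions, and ask how large the terms of such a representation must be. For $3\le m\le n$ we prove that their least Lipschitz constant lies, up to constant factors, between two fixed positive powers of $\binom{m+n}{m}$. For square games it is therefore exponential in $n$, although the value itself has Lipschitz constant 1.

The lower bound already appears on one segment of matrices with bounded entries, as the variation of the derivative of the value. For games with two rows this variation is also unbounded, but it is at most of order $\log^3 n$. Finally, we apply these results to pseudogradients of minimax functions.

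## Introduction

Differences of convex functions (d.c. functions) form a class closed under superposition ([7]). Shapiro and Yomdin [11] showed that it contains the supremum and the infimum of every family bounded in the $C^2$-norm. They also identified the space DCH of differences of support functions with a space of pairs of convex sets, and wrote necessary conditions for minimax problems in terms of such pairs.

Their rules produce a pair for any finite combination of maxima and minima. For instance, $\max_i\min_j a_{ij}$ becomes convex after adding $-\sum_i\min_j a_{ij}$, a convex function with Lipschitz constant $m$. The rules do not directly cover the same expression in mixed strategies,

$$v(A)=\max_p\min_q\,p^TAq ,$$

where $p\in R^m$ and $q\in R^n$ are probability vectors. This is the supremum of an infinite family of nonsmooth concave functions, and such a supremum need not be d.c. ([11], remark 1.5). So we ask: which pairs of convex sets represent the value of a matrix game, and how small can they be?

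We have not found this question in the literature. The value is a selection of ratios of determinants, indexed by the square submatrices ([12]), and its directional derivatives are known ([8]). A continuous selection of finitely many d.c. functions is d.c. ([13]), but these ratios have poles. D.c. representations of optimal values of certain quadratic programs are given in [10], with the constraint matrix fixed. The complexity of linear programs with a parameter in the matrix is studied in [4].

The closest lower bounds concern other quantities. A parametric linear program may have exponentially many breakpoints ([9]). Its value in those examples is convex or concave, so there is no obstacle to a small representation. The central path of a linear program may have exponential total curvature ([1]).

In section I we construct a pair for $v$ from the singular values of centered submatrices. Let $N=\binom{m+n}{m}$, which is the number of square submatrices, the empty one included. For $m\le n$ the subtracted function has Lipschitz constant at most $10mnN$. The main result, in section II, is that for $3\le m\le n$ this constant is at least $cN^c$ in every representation, where $c>0$ is absolute. We prove it by constructing segments of games along which the derivative of the value has variation of this size.

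In section III we show that three strategies on each side are needed for such segments. We then turn to pseudogradients, and show that the representation can fail when one simplex of strategies is replaced by a compact convex set in $R^3$.

## I

We denote by $|x|$ the Euclidean norm and by $\mathbf 1$ the vector of ones. For matrices we put $\|A\|_\infty=\max|a_{ij}|$, and Lipschitz constants of functions of a matrix refer to this norm. Thus $v$ has Lipschitz constant 1.

We write $(W,M)=\operatorname{tr}W^TM$ and $[M]=(M^TM)^{1/2}$. The sum $\|M\|_*$ of the singular values of $M$ is the support function of the unit ball of the operator norm:

$$\|M\|_*=\max\{(W,M)\mid \|W\|_{op}\le1\}. \tag{1.1}$$

For nonempty sets $I$ of rows and $J$ of columns, $A_{IJ}$ is the corresponding submatrix. The orthogonal projection onto $\mathbf 1^\perp$, in any dimension, will be denoted by $P$.

**Theorem 1.1.**

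Let

$$G(A)=\sum_{||I|-|J||\le1}\Big(\sqrt{|I|}\,\|PA_{IJ}\|_*+\sqrt{|J|}\,\|A_{IJ}P\|_*\Big). \tag{1.2}$$

Then $G+v$ and $G-v$ are convex on $R^{m\times n}$. In particular $v=(G+v)-G$ belongs to DCH.

The use of singular values is suggested by the classical representation of an eigenvalue as a difference of two Ky Fan sums ([6]). We need the following lemma.

**Lemma 1.1.**

Let $\varphi(t)=\|M+tE\|_*$.

(a) If $Mq=0$ and $u^TM=0$, with $u,q\ne0$, then the derivative of $\varphi$ has at zero a jump of at least $2|u^TEq|/(|u|\,|q|)$.

(b) Let $(M+tE)q(t)=0$ near zero, where $q(t)\neq0$ is differentiable. If $\varphi$ is $C^2$-smooth near zero, then at $t=0$ we have $\varphi''\ge([M]\dot q,\dot q)/|q|^2$.

**Proof.**

Write $M=U[M]$, where $U$ is the partial isometry with the same kernel and range as $M$. Then $U^TM=[M]$ and $(U,M)=\varphi(0)$.

In case (a) both matrices $U\pm uq^T/(|u||q|)$ have operator norm 1 and attain the maximum in (1.1). This gives the assertion.

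In case (b) let $e=q/|q|$, and let $y$ be the component of $\dot q/|q|$ orthogonal to $e$, both taken at $t=0$. Then $Ue=0$ and $Ee=-My$. The matrix $S=ey^T-ye^T$ is skew-symmetric, with $US=-Uye^T$ and $US^2=-Uyy^T$. Hence

$$(US,E)=([M]y,y),\qquad (US^2,M)=-([M]y,y).$$

Taking $W=U\exp(\pm tS)$ in (1.1) we obtain

$$\varphi(t)+\varphi(-t)-2\varphi(0)\ge t^2\big\{(US^2,M)+2(US,E)\big\}+O(t^4)=t^2([M]y,y)+O(t^4).$$

Since $[M]e=0$, we have $([M]y,y)=([M]\dot q,\dot q)/|q|^2$. □

**Proof of theorem 1.1.**

If $p,q$ are optimal strategies with supports $I,J$, then

$$A_{IJ}\,q=v\mathbf 1,\qquad p^TA_{IJ}=v\mathbf 1^T . \tag{1.3}$$

Here and below we omit the coordinates outside $I$ and $J$.

In particular the linear mapping $PA_{IJ}:R^J\to\mathbf 1^\perp$ is not injective. When $|I|\ge|J|+2$, this condition defines an algebraic set of matrices $A$ of codimension at least 2. The case $|J|\ge|I|+2$ is symmetric. The lines which miss these finitely many sets are dense among all lines. By continuity it is enough to prove convexity on such a line $A+tH$. There the supports of any optimal strategies occur in the sum (1.2).

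We choose optimal strategies $p(t),q(t)$ semialgebraically. By the monotonicity theorem ([5]), outside a finite set of values of $t$ their supports are locally constant, and $p$, $q$, $v$ and all the terms of $G$ are $C^2$-smooth. At the exceptional points $p$ and $q$ have one-sided limits. We shall show that $|v''|\le G''$ at ordinary points, and that each jump of $v'$ is bounded in modulus by the jump of $G'$. Since all the terms of $G$ are convex, it suffices to use one pair $I,J$ at each point.

Consider an ordinary point. Put $R=(A+tH)_{IJ}-v\mathbf 1\mathbf 1^T$, so that $Rq=0$ and $p^TR=0$. Differentiation gives

$$H_{IJ}q-v'\mathbf 1+R\dot q=0,\qquad p^TH_{IJ}-v'\mathbf 1^T+\dot p^TR=0 .$$

Since $\dot p$ and $\dot q$ are orthogonal to $\mathbf 1$, it follows that $v'=p^THq$ and $v''=-2\dot p^TR\dot q$. By the singular value decomposition,

$$|v''|\le([R]\dot q,\dot q)+([R^T]\dot p,\dot p). \tag{1.4}$$

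Any $x\in R^I$ orthogonal to $p$ satisfies $x=Px-(Pp,Px)\mathbf 1$. Hence

$$|x|^2\le(1+|I|\,|Pp|^2)|Px|^2=|I|\,|p|^2|Px|^2\le|I|\,|Px|^2 .$$

We apply this to vectors in the range of $R$. For $M=PR=P(A+tH)_{IJ}$ it gives $R^TR\le|I|M^TM$. The matrix square root is monotone, so $[R]\le\sqrt{|I|}\,[M]$.

Now $M$ is affine in $t$, $Mq=0$ and $|q|\le1$. By lemma 1.1 (b), the first term in (1.4) is at most the second derivative of $\sqrt{|I|}\,\|M\|_*$. The second term is treated by transposition. Thus $|v''|\le G''$.

At an exceptional point let $p_\pm,q_\pm$ be the one-sided limits. They are optimal, and so are their half-sums, whose supports we denote by $I,J$. Equalities (1.3) hold with these $I,J$ for $p_\pm$ and $q_\pm$. The jump of $v'$ equals

$$(p_+-p_-)^THq_++p_-^TH(q_+-q_-). \tag{1.5}$$

For $u=p_+-p_-$ and $M=P(A+tH)_{IJ}$ we have $Pu=u$, $u^TM=0$, $Mq_+=0$ and $|u|\,|q_+|\le2$. By lemma 1.1 (a), the modulus of the first term in (1.5) is at most the jump of the derivative of $\|M\|_*$. The second term is again treated by transposition. □

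**Corollary 1.1.**

The value is represented by a pair $\langle K^+,K^-\rangle$ in which $K^-$ is the Minkowski sum, over $||I|-|J||\le 1$, of the sets

$$\sqrt{|I|}\,\{PW\mid\|W\|_{op}\le1\}+\sqrt{|J|}\,\{WP\mid\|W\|_{op}\le1\},$$

placed in the rows $I$ and the columns $J$. For $m\le n$ its support function $G$ has Lipschitz constant at most $10mnN$, where $N=\binom{m+n}{m}$.

**Proof.**

The first assertion follows from (1.1). Let $\|A\|_\infty\le1$. Since $|I|\le m$ and $|J|\le m+1$, both norms in (1.2) are at most $\sqrt m\sqrt{m(m+1)}$. So each pair $I,J$ contributes at most $2m(m+1)$. The number of pairs is at most

$$\binom{m+n}{m-1}+\binom{m+n}{m}+\binom{m+n}{m+1}\le\Big(2+\frac n{m+1}\Big)N .$$

Hence $G(A)\le2m(2m+2+n)N\le10mnN$. □

## II

Formula (1.2) involves all square submatrices, and one might expect a much smaller convex function to serve as well. Here we show that, when both players have at least three strategies, the most one can gain is a smaller power of $N$.

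**Definition 2.1.**

We denote by $\kappa(m,n)$ the infimum of the Lipschitz constants of convex functions $g$ on $R^{m\times n}$ such that $v+g$ is convex.

**Definition 2.2.**

For $f:[0,1]\to R$ let $\mathcal K(f)$ be the supremum, over all partitions of $[0,1]$, of $\sum|c_{i+1}-c_i|$, where $c_i$ are the slopes of the consecutive chords of $f$. For a Lipschitz d.c. function this is the variation of $f'$. We put

$$\theta(m,n)=\sup\{\mathcal K(t\mapsto v(A+tB))\mid A,B\in R^{m\times n},\ \|A\|_\infty\le1,\ \|B\|_\infty\le1\}.$$

Repeating a row or a column does not change the value, and $v(-A^T)=-v(A)$. Hence $\theta$ is nondecreasing in $m$ and $n$, and symmetric. For one row the value is concave, and the example $\min(t,1-t)$ shows that $\theta(1,n)=2$ for $n\ge2$.

The letters $c$ and $C$, when not used for slopes, denote positive absolute constants which may differ from line to line.

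**Theorem 2.1.**

There exists an absolute constant $c>0$ such that for all $3\le m\le n$, with $N=\binom{m+n}{m}$,

$$cN^{c}\le\theta(m,n)\le6\,\kappa(m,n)\le60\,mnN. \tag{2.1}$$

In particular $\log\theta(n,n)$ and $\log\kappa(n,n)$ are of exact order $n$ as $n\to\infty$.

The proof of the first inequality has three parts. We construct a self-similar payoff, derive from it games with three columns and exponentially many rows, and then compress the rows.

Let $X=[0,1]\times[-2,2]^2\times[0,80]$. For points $x=(\tau,z,\eta,w)$ and $y=(t,z',\eta',w')$ of $X$ we put

$$\Omega(x,y)=w-w'-\eta'(z-z'),\qquad \Pi(x,y)=(t-\tau)\,\Omega(x,y). \tag{2.2}$$

Both functions are bounded in modulus by 88. We fix

$$b=12000,\qquad\gamma=\frac1{100},\qquad\delta=\frac1{176\,b},\qquad\rho=\delta\gamma^2 .$$

The essential point is that $b\gamma^2=1.2>1$.

Let $s_1<\dots<s_b$ be the numbers $i+0.05+0.003j$, with integers $0\le i\le39$ and $0\le j\le299$. Let $z_a$ be the distance from $s_a$ to the even integers. Let $\eta_a=-1$ if the integer part of $s_a$ is even, and $\eta_a=1$ if it is odd. For $a=1,\dots,b$ we define

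$$F_a(x)=\Big(\frac{a-1}b+\delta\tau,\ \ z_a+\gamma z,\ \ \eta_a+\gamma\eta,\ \ 2s_a+\gamma\eta_az+\gamma^2w\Big). \tag{2.3}$$

Since $0.05\le s_a\le39.947$, each $F_a$ maps $X$ into itself.

In the last three coordinates these mappings are similarities of the Heisenberg group. The idea of gaining vertical length by winding is the one behind vertical curves of dimension greater than 2 in that group ([2]).

**Lemma 2.1.**

For all $x,y\in X$ and all indices $a,a'$,

$$\Pi(F_ax,F_{a'}y)\le\rho\,\Pi(x,y). \tag{2.4}$$

**Proof.**

Put $\sigma=s_a-s_{a'}$ and $\zeta=z_a-z_{a'}$, so that $|\zeta|\le\min(1,|\sigma|)$. Substitution gives

$$\Omega(F_ax,F_{a'}y)=(2\sigma-\eta_{a'}\zeta)+\gamma(\eta_a-\eta_{a'})z-\gamma\eta'\zeta+\gamma^2\Omega(x,y). \tag{2.5}$$

For $a=a'$ we obtain equality in (2.4).

Let $a\ne a'$. We claim that (2.5) has the sign of $\sigma$ and modulus at least $\gamma^2$.

If $s_a$ and $s_{a'}$ have the same integer part, then the first term equals $3\sigma$ and the second vanishes. The last two are together at most $0.02|\sigma|+0.0088$ in modulus. Since $|\sigma|\ge0.003$, the margin is at least $2.98\cdot0.003-0.0088>\gamma^2$.

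If the integer parts differ, then the first term has the sign of $\sigma$ and modulus at least $|\sigma|\ge0.1$. The other three are together at most $0.04+0.02+0.0088$. The claim follows.

The other factor of $\Pi(F_ax,F_{a'}y)$ is $(a'-a)/b+\delta(t-\tau)$. It has the sign of $-\sigma$ and modulus at least $1/(2b)$. Hence

$$\Pi(F_ax,F_{a'}y)\le-\frac{\gamma^2}{2b}=-88\rho\le\rho\,\Pi(x,y).\qquad\square$$

For a word $\alpha=a_1\dots a_d$ let $F_\alpha=F_{a_1}\circ\dots\circ F_{a_d}$. By induction,

$$\Pi(F_\alpha x,F_\beta y)\le\rho^d\,\Pi(x,y) \tag{2.6}$$

for any two words of length $d$. The first coordinate of $F_\alpha$ maps $[0,1]$ onto an interval $[t_\alpha,t_\alpha+\delta^d]$, and these $b^d$ intervals are pairwise disjoint.

Suppose that a function $f$ satisfies

$$f(t_\alpha)\ge0,\qquad f(t_\alpha+\delta^d)\le-\rho^d \tag{2.7}$$

for all words of length $d\ge1$. Its chord over each of the intervals has slope at most $-\gamma^{2d}$, while its chord over each gap between them has positive slope. Therefore

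$$\mathcal K(f)\ge2(b^d-1)\gamma^{2d}\ge1.2^{\,d}. \tag{2.8}$$

To realize (2.7) by games we make the payoff affine in its first argument. Let $\hat x=(\tau,z,w,\tau z,\tau w)\in[-80,80]^5$. For $\xi\in R^5$ put

$$\ell(\xi,t;\mu,\nu)=t\,(\xi^{(3)}-\mu\xi^{(2)}-\nu)-(\xi^{(5)}-\mu\xi^{(4)}-\nu\xi^{(1)}),$$

$$L(\xi,y)=\ell(\xi,t;\ \eta',\ w'-\eta'z').$$

Then $\ell(\hat x,t;\mu,\nu)=(t-\tau)(w-\mu z-\nu)$ and $L(\hat x,y)=\Pi(x,y)$.

Fix a triangle in the $(\mu,\nu)$-plane containing $[-2,2]\times[-4,84]$. Let $\ell_j(\xi,t)$, $j=1,2,3$, be the values of $\ell$ at its vertices. Since $\ell$ is affine in $(\mu,\nu)$, for every $y\in X$ with first coordinate $t$ we have

$$L(\cdot,y)\in\operatorname{conv}\{\ell_1(\cdot,t),\ell_2(\cdot,t),\ell_3(\cdot,t)\}. \tag{2.9}$$

Finally, let $x_0=(0,0,0,0)$ and $y_0=(1,0,0,1)$, so that $\Pi(x_0,y_0)=-1$.

**Lemma 2.2.**

For all integers $d\ge1$ we have $\theta(3,b^d)\ge c\cdot1.2^{\,d}$.

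**Proof.**

Consider the game whose rows are the words $\alpha$ of length $d$, with entries $\ell_j(\widehat{F_\alpha x_0},t)$, $j=1,2,3$. It has the form $A+tB$ with $\|A\|_\infty,\|B\|_\infty\le C$.

At $t=t_\alpha$ the row $\alpha$ vanishes, so the value is nonnegative. At $t=t_\alpha+\delta^d$, by (2.9), the minimizing player has a mixed strategy whose payoff against each row $\beta$ is $\Pi(F_\beta x_0,F_\alpha y_0)$. By (2.6) this is at most $-\rho^d$.

Thus the value satisfies (2.7). We apply (2.8), divide the matrices by $C$, and use the symmetry of $\theta$. □

Next we let the maximizing player choose the intermediate points of the orbit, with a penalty for violating (2.6). Replacing an exponentially large polyhedron by a short chain of linked variables is a familiar device (cf. [3]).

**Lemma 2.3.**

For all integers $k,r\ge1$,

$$\theta(5k+1,\ 51kb^r)\ge\frac ck\cdot1.2^{\,kr}. \tag{2.10}$$

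**Proof.**

Let $\xi=(\xi_1,\dots,\xi_k)\in R^{5k}$ and put $\xi_0=\hat x_0$. Let $\mathcal E$ consist of the zero function and the affine functions

$$e(\xi)=L(\xi_i,F_\beta y)-\rho^rL(\xi_{i-1},y), \tag{2.11}$$

where $1\le i\le k$, $\beta$ is a word of length $r$, and $y$ is one of the 16 vertices of $X$. Put $e^*=\max_{e\in\mathcal E}e\ge0$.

The first three coordinates of $F_\beta y$ are affine functions of $t$, $z'$ and $\eta'$ respectively, and the fourth is an affine function of $(z',w')$. Hence (2.11) is affine in each coordinate of $y$ separately, and its maximum over $X$ is attained at a vertex. So

$$L(\xi_i,F_\beta y)\le\rho^rL(\xi_{i-1},y)+e^*(\xi)\qquad\text{for all }y\in X. \tag{2.12}$$

Let $\Sigma$ be the simplex in $R^{5k}$ on which all coordinates are at least $-80$ and their sum is at most $400k$. It contains $[-80,80]^{5k}$, and the coordinates of its vertices are at most $800k$ in modulus.

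Consider the game whose rows are the $5k+1$ vertices $\xi$ of $\Sigma$, whose columns are the pairs $(j,e)\in\{1,2,3\}\times\mathcal E$, and whose entries are $\ell_j(\xi_k,t)-2e(\xi)$. It has at most $3(16kb^r+1)\le51kb^r$ columns, and it has the form $A+tB$ with $\|A\|_\infty,\|B\|_\infty\le Ck$. The entries are affine in $\xi$, so its value is

$$f(t)=\max_{\xi\in\Sigma}\Big\{\min_j\ell_j(\xi_k,t)-2e^*(\xi)\Big\}.$$

We verify (2.7) with $d=kr$. Split a word into blocks of length $r$, writing $\alpha=\beta_k\dots\beta_1$, and put $x_i=F_{\beta_i}x_{i-1}$ and $y_i=F_{\beta_i}y_{i-1}$.

At $t=t_\alpha$ take $\xi_i=\hat x_i$. Then $\ell_j(\xi_k,t)=0$ for all $j$, and $e^*(\xi)=0$ by (2.6). Hence $f(t)\ge0$.

At $t=t_\alpha+\delta^d$, which is the first coordinate of $y_k$, take any $\xi\in\Sigma$. By (2.9) and $k$ applications of (2.12),

$$\min_j\ell_j(\xi_k,t)\le L(\xi_k,y_k)\le\rho^{d}L(\xi_0,y_0)+\frac{e^*(\xi)}{1-\rho^r}\le-\rho^d+2e^*(\xi).$$

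Hence $f(t)\le-\rho^d$. It remains to apply (2.8) and divide the matrices by $Ck$. □

**Proof of theorem 2.1.**

The last inequality in (2.1) is corollary 1.1.

Let $g$ and $v+g$ be convex, and let $g$ have Lipschitz constant $\Lambda$. On a segment as in definition 2.2, the slopes of $g$ and $v+g$ are monotone and bounded by $\Lambda$ and $\Lambda+1$ respectively. Hence $\theta(m,n)\le4\Lambda+2$. On the matrices whose first column has entries $t$ and whose other entries are $-t$, the value is $-|t|$. This forces $\Lambda\ge1$, and the middle inequality follows.

For the first inequality put $D=51b$, and suppose first that $m\ge D$. Let $k=\lfloor m/D\rfloor$, so that $5k+1\le m\le2Dk$. Let $r$ be the largest integer with $51kb^r\le n$. Then $r\ge1$ and $n<51kb^{r+1}\le mb^r$. Therefore

$$N\le(6n/m)^m\le b^{2rm}\le b^{4Dkr}.$$

By lemma 2.3, $\theta(m,n)\ge c\cdot1.1^{kr}$, and $1.1^{kr}$ is at least a fixed positive power of $N$.

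If $3\le m<D$, then $N\le(2n)^D$. For $n\ge b$ we apply lemma 2.2 with $d=\lfloor\log_bn\rfloor$. In the finitely many remaining cases it is enough that $\theta\ge2$. □

**Remark 2.1.**

By homogeneity, the segments above can be contracted into any neighborhood of the zero matrix. The lower bound for the Lipschitz constant therefore holds also for representations valid only near zero.

## III

With one row the derivative of the value has variation at most 2, and with three rows this variation can grow as a power of $n$. The remaining case differs from both.

**Theorem 3.1.**

There exist absolute constants $c,C>0$ such that for all $n\ge2$,

$$c\sqrt{\log n}\le\theta(2,n)\le C\log^3n. \tag{3.1}$$

For the upper bound we use the following lemma.

**Lemma 3.1.**

Let $f\in C^1[0,1]$ and $u=f'$, with $|u|\le1$. Let $x:[0,1]\to[0,1]$ and $z:[0,1]\to[-2,2]$ be continuous, and suppose that for $t<s$

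$$u(s)-z(s)\big(x(s)-x(t)\big)\le\frac{f(s)-f(t)}{s-t}\le u(t)+z(t)\big(x(s)-x(t)\big). \tag{3.2}$$

Then $\sum|u(t_{i+1})-u(t_i)|\le C\log^3T$ for any $T\ge2$ points $t_1<\dots<t_T$.

**Proof.**

Let $l=\lceil\log_2 2T\rceil$ and $\varepsilon=1/(20l)$. We cover $[-2,2]$ by the interval $[-1/T,1/T]$ and at most $Cl^2$ intervals of the form $\{z\mid|z-z_0|\le\varepsilon|z_0|\}$, with $|z_0|\le2$.

Consider first at most $2T$ points $t_1<t_2<\dots$ at which $z$ belongs to one and the same interval $Z$ of the covering. Put $u_i=u(t_i)$ and $V=\sum|u_{i+1}-u_i|$. We claim that $V\le58l$.

If $Z=[-1/T,1/T]$, then $u_{i+1}-u_i\le2/T$ by (3.2), and so $V\le10$.

Otherwise put $y_i=z_0x(t_i)$ and

$$\mu_i=(y_{i+1}-y_i)-\tfrac12(u_{i+1}-u_i)+\varepsilon|y_{i+1}-y_i|,\qquad\mu_{ij}=\mu_i+\dots+\mu_{j-1}.$$

Let $c_{ij}$ be the slope of the chord of $f$ over $[t_i,t_j]$. By (3.2),

$$\big|c_{ij}-\tfrac12(u_i+u_j)\big|\le\mu_{ij}. \tag{3.3}$$

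In particular $\mu_i\ge0$.

For $i<j<k$ we have $c_{ik}=\lambda c_{ij}+(1-\lambda)c_{jk}$ with some $0<\lambda<1$. Then (3.3) gives $|u_j-(1-\lambda)u_i-\lambda u_k|\le4\mu_{ik}$, and hence

$$|u_j-u_i|+|u_k-u_j|\le|u_k-u_i|+8\mu_{ik}.$$

Put $\mu=\sum\mu_i$ and $Y=\sum|y_{i+1}-y_i|$. After $l$ rounds of bisection of the set of indices, the last inequality yields $V\le2+8l\mu$.

The definition of $\mu_i$ gives $\mu\le3+\varepsilon Y$ and $(1-\varepsilon)Y\le\mu+V/2$. Consequently

$$\mu\le3+\varepsilon(2\mu+2+8l\mu)\le3.1+\mu/2 .$$

Thus $\mu\le7$, and the claim is proved.

Now let the $T$ points be arbitrary. By continuity, the interval between $u(t_i)$ and $u(t_{i+1})$ is covered by the compact sets

$$\{u(t)\mid t_i\le t\le t_{i+1},\ z(t)\in Z\},$$

where $Z$ runs over the covering. Its length is therefore at most the sum of their diameters. For each fixed $Z$, the sum of these diameters over $i$ is at most $58l$ by the claim. Summing over $Z$ we obtain $Cl^3$. □

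**Proof of theorem 3.1.**

Let $A,B$ be $2\times n$ matrices with $\|B\|_\infty\le1$. For $\epsilon>0$ the function

$$\Phi_t(p,q)=p^T(A+tB)q-\epsilon|p|^2+\epsilon|q|^2$$

has a unique saddle point $(p_t,q_t)$ on the product of the simplices, and this point is continuous in $t$. Its saddle value $f$ satisfies

$$f(s)\le\Phi_s(p_s,q_t)=\Phi_t(p_s,q_t)+(s-t)p_s^TBq_t\le f(t)+(s-t)p_s^TBq_t .$$

Interchanging $s$ and $t$, we see that for $t<s$

$$p_t^TBq_s\le\frac{f(s)-f(t)}{s-t}\le p_s^TBq_t .$$

Hence $f'(t)=p_t^TBq_t$. Moreover (3.2) holds with $x(t)$ the first coordinate of $p_t$ and $z(t)=(1,-1)Bq_t$.

By lemma 3.1 and the mean value theorem, the sum in definition 2.2 is at most $C\log^3T$ for every partition into $T\ge2$ intervals. Letting $\epsilon\to0$, we obtain the same bound for $v(A+tB)$.

By [12], for each $t$ this value equals either an entry of $A+tB$ or the ratio

$$\frac{a_{11}a_{22}-a_{12}a_{21}}{a_{11}+a_{22}-a_{12}-a_{21}}$$

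for one of its $2\times2$ submatrices, with nonzero denominator. These are $O(n^2)$ rational functions of $t$ of degree at most 2. Their poles, inflection points and isolated points of coincidence divide $[0,1]$ into $O(n^4)$ intervals, on each of which the value is convex or concave.

The supremum in definition 2.2 is approached by cutting a short piece from both ends of each of these intervals. So we may take $T=O(n^4)$, and the upper bound follows.

For the lower bound we use the classical lacunary series

$$U(t)=-\sum_{k\ge0}\omega_k^{-2}\cos\omega_kt,\qquad\omega_k=2\pi\cdot2^k .$$

Put $u=U'$, so that $|u|\le1$. On an interval of length $h$, the mean of $\omega^{-1}\sin\omega t$ differs from the half-sum of its end values by at most $\min(\omega h^2/12,\,2/\omega)$. Summing separately over $\omega_kh\le4$ and $\omega_kh>4$, we find

$$\big|U(t)-U(\tau)-\tfrac12(t-\tau)\big(u(t)+u(\tau)\big)\big|\le2(t-\tau)^2 . \tag{3.4}$$

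Let $y(\tau)=u(\tau)/2-2\tau$. For any set $E\subseteq[0,1]$ and any $t\in E$ we have

$$\max_{-1\le s\le3}\ \inf_{\tau\in E}\ \big\{U(\tau)+(t-\tau)(s+y(\tau))\big\}=U(t). \tag{3.5}$$

Indeed, the choice $\tau=t$ gives the inequality $\le$. The choice $s=u(t)/2+2t$ gives the inequality $\ge$, by (3.4).

Take for $E$ the grid with step $h=2^{-K}$. The left side of (3.5) is then the value of a game with two rows, $s=-1$ and $s=3$, and $2^K+1$ columns. Its entries are affine in $t$, with bounded coefficients.

On this grid $U$ differs by a constant from the sum $U_K$ of its terms with $k<K$. Each difference of consecutive chord slopes equals $hU_K''$ at a point of the two adjacent cells. Since $|U_K'''|\le2\pi/h$ and $|U_K''|\le K$, the sum of the moduli of these differences is at least

$$\int_0^1\Big|\sum_{k<K}\cos\omega_kt\Big|\,dt-C\ge c\sqrt K-C. \tag{3.6}$$

Here we used the equivalence of the $L^1$ and $L^2$ norms of lacunary trigonometric sums ([14], chapter V, §8). Together with $\theta(2,n)\ge2$, this completes the proof. □

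We now return to the notions of [11]. A function $f$ is pseudosmooth at $x$ if $f'(x,\cdot)$ is the difference of the support functions of compact convex sets $\partial^+f(x)$ and $\partial^-f(x)$. The class of this pair is the pseudogradient. At a local minimum $\partial^-f(x)\subseteq\partial^+f(x)$.

**Corollary 3.1.**

(a) Let $F:R^k\to R^{m\times n}$ be differentiable at $x$. Then $f=v\circ F$ is pseudosmooth at $x$, with pseudogradient

$$\big\langle F'(x)^*\,\partial(G+v)(F(x)),\ F'(x)^*\,\partial G(F(x))\big\rangle .$$

(b) For $3\le m\le n$ there exist $m\times n$ matrices $A,B$ with entries in $[-1,1]$ such that $f(x_1,x_2)=v(x_1A+x_2B)$ has the following property. In every pair representing its pseudogradient at zero, both sets have diameter at least $cN^c-1$.

**Proof.**

Assertion (a) follows from theorem 1.1 and the chain rule for directional derivatives.

For (b), note that $f'(0,\cdot)=f$. Let $w^\pm$ be the widths of the sets $\partial^\pm f(0)$ in the direction of the second axis. Then

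$$\mathcal K(f(1,\cdot))\le w^++w^-,\qquad|w^+-w^-|=|f(0,1)+f(0,-1)|\le2 .$$

It remains to choose $A,B$ by theorem 2.1. □

In (b) the Clarke generalized gradient of $f$ lies in the square $[-1,1]^2$, and the Hausdorff distance between the two sets is at most $\sqrt2$. So for square games the inclusion test must compare two exponentially large sets at bounded distance from each other, even in a problem with two variables.

**Remark 3.1.**

We have not determined the best exponent in (2.1) or the exact power of the logarithm in (3.1). The upper bound in (3.1) concerns segments only. For $\kappa(2,n)$ our results give just $c\sqrt{\log n}\le\kappa(2,n)\le Cn^3$.

**Example.**

Theorem 1.1 applies to a biaffine payoff on any two polytopes, by taking their vertices as pure strategies. It does not extend to all compact convex sets. With $U$ and $y$ as above, let

$$Q=\operatorname{conv}\{(\tau,\ y(\tau),\ U(\tau)-\tau y(\tau))\mid0\le\tau\le1\}\subset R^3,$$

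$$f(x_1,x_2)=\max_{-1\le s\le3}\ \min_{q\in Q}\ \{x_1(q_3-sq_1)+x_2(q_2+s)\}.$$

By (3.5), $f(1,t)=U(t)$ on $[0,1]$, and by (3.6), $\mathcal K(U)=\infty$. Hence this Lipschitz and positively homogeneous saddle value does not belong to $DCH(R^2)$, and it is not pseudosmooth at zero.
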